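\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fE}{\mathfrak{E}}
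\allowdisplaybreaks

\begin{document}

\title{\bf The Limits of Closed-Form Estimation for the Dirichlet and the Multivariate Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form moment-type estimators for the Gamma, Beta and Dirichlet families come close to the efficiency of maximum likelihood. This study proves that no choice of moments can make them reach it. In every regular exponential family, a parameter has an efficient closed-form estimator based on finitely many sample means if and only if its maximum likelihood estimator is itself in closed form. The moments are arbitrary, plug-in stages and implicit equations are allowed, and closed form is understood in the wide sense of differentially algebraic functions. The closed-form parameters that can be efficiently estimated in this way are then classified. They are the constants for the Dirichlet and matrix Beta families, and the functions of the mean of the linear sufficient statistic for the Multivariate Gamma and Wishart families. For elementary formulas of bounded length, the efficiency loss has a positive lower bound that does not depend on the moments. The restriction to sample means is sharp: once averages over pairs of observations are allowed, elementary estimators are constructed that are efficient on the entire Dirichlet and Multivariate Gamma parameter spaces.
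\end{abstract}

\noindent{\it Keywords:} Dirichlet, Multivariate Gamma, Closed-form estimators, Asymptotic efficiency, Exponential families, Differential transcendence

\section{Introduction}

\subsection{Study Domain}

This study concerns the trade-off between the simplicity of an estimator and its efficiency. For the Gamma and Beta distributions and their multivariate versions, the maximum likelihood estimator (MLE) solves equations that involve the digamma function $\psi$. A large literature replaces it with elementary functions of a few sample means, and well-chosen means lose little information. It is natural to ask whether a still better choice would lose none.

The framework of \cite{ot2023} makes the question precise. There, a moment-type estimator has the form $g(\overline{h(\X)})$, and the central problem is the choice of the moments $h$. Consistency prescribes $g$ only on the surface traced by the population moments. With more moments than parameters, $g$ is free off this surface, and the free derivatives determine the asymptotic variance. Furthermore, statistics such as $\overline{\log X}$ and $\overline{\log^2X}$ estimate values of $\psi$ and its derivatives without evaluating them. The lack of a formula for the MLE is therefore not, on its face, an obstacle to an efficient formula of some other kind.

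\subsection{State of the Art}

The first line of work constructs elementary estimators. The Gamma estimators of \cite{wiens2003} and \cite{ye2017} were recast as score-adjusted moment estimators (SAME) by \cite{tamae2020}, who also treated the Beta distribution; see further \cite{papadatos2022} and \cite{chen2022}. \cite{ot2023} extended the SAME to the Dirichlet and Multivariate Gamma families and proposed the matrix-variate families as a next step. \cite{bailly2026} derived estimators for the Wishart family, and \cite{ot2026} established exact variance comparisons among three Dirichlet estimators. None of these estimators is shown to be efficient.

The second line attains efficiency at a price. The one-step estimators of \cite{jang2023} and \cite{chang2023} evaluate the score, and hence $\psi$. The efficient Gamma estimator of \cite{ebner2025} requires $\psi$ and further special functions. The elementary Gamma estimators of \cite{teplitsky2026} match the MLE when the shape diverges with the sample size. For unnormalized models, \cite{uehara2020} obtain efficiency through nonparametric density estimation.

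Structural results are fewer. \cite{kobayashi2014} construct efficient estimating equations of low degree in algebraic curved exponential families. \cite{kagan2019} examines the efficiency of a single U-statistic with a fixed kernel, and \cite{nagai2026} characterize the models in which score matching is efficient. To our knowledge, no previous result decides whether some closed-form moment-type estimator is efficient, even for the univariate Gamma distribution.

\subsection{Study Innovation}

This study answers the question for all regular exponential families. Theorem \ref{th:main} shows that a formula for the MLE can be extracted from the formula of any efficient estimator, whichever moments it uses. Theorem \ref{th:general} is a counterpart for unnormalized models, in which the extracted formula is the gradient of the log-partition. Theorem \ref{th:gap} strengthens the impossibility to an efficiency gap, uniform over all moments and all elementary formulas of a given length.

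Theorems \ref{th:dir} and \ref{th:mg} and Proposition \ref{prop:matrix} apply these results to the Dirichlet, Multivariate Gamma and matrix-variate families. In particular, every closed-form moment-type estimator of a shape parameter is inefficient almost everywhere. Some authors count $\psi$ among the closed forms. In their terminology, the conclusion is that $\psi$ cannot be removed from the known efficient estimators (Corollary \ref{cor:psi}).

Finally, Theorems \ref{th:dir-pair} and \ref{th:mg-pair} locate the boundary of the impossibility. They correct the SAME by an average over pairs of observations, and the resulting estimators are both elementary and efficient.

\section{Foundations}

Throughout, $\X_n,\ n\in[N]$, is a random sample with support $\mathbf{S}$, a bar denotes a sample mean, and $e_h(\bt):=\EE_{\bt}(h(\X))$. Gradients are row vectors, and null sets of parameters refer to the Lebesgue measure.

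\subsection{Exponential Families}

Except in Theorem \ref{th:general}, the model is a regular exponential family of full rank,
\[
\text{d}P_{\bt}(\x)=\exp\{\bt^\top T(\x)-A(\bt)\}\,\text{d}\lambda(\x),\qquad \bt\in\bT\subset\RR^d .
\]
The map $e_T$ is an analytic diffeomorphism of the open convex set $\bT$ onto its image, and its Jacobian is the Fisher information $\I=\VV(T(\X))$. Let $\tau:\bT\to\RR$ be an analytic parameter of interest. Its \textit{likelihood map} is
\[
\varphi:=\tau\circ e_T^{-1},
\]
so that the MLE of $\tau$ is $\varphi(\overline{T(\X)})$. With $\bmu=e_T(\bt)$, the MLE has influence function $\nabla\varphi(\bmu)(T-\bmu)$ and asymptotic variance $\sigma_0^2(\bt):=\nabla\tau\,\I^{-1}\nabla\tau^\top$.

\subsection{Parameter Estimation}

\begin{definition}\label{def:est}
Let $h:\mathbf{S}\to\RR^l$ be measurable, $F:\Omega\to\RR^m$ be analytic on an open set $\Omega\subset\RR^l\times\RR^m$, and $g$ be analytic on an open subset of $\RR^m$. The estimator
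\[
\tilde\tau=g(\tilde\y),\qquad\text{where}\quad \overline{F(h(\X),\tilde\y)}=\mathbf{0},
\]
is a \textit{generalized moment-type estimator} of $\tau$ on an open set $U\subset\bT$ if there is a continuous map $\bt\mapsto\y_{\bt}$ such that, for every $\bt\in U$:
\begin{enumerate}[(i)]
\item for some ball $B$ around $\y_{\bt}$, $\{h(\X)\}\times B\subset\Omega$ almost surely, and the supremum of $\|F\|+\|\nabla_{\y}F\|$ over $\{h(\X)\}\times B$ is square integrable under $P_{\bt}$;
\item $\EE_{\bt}F(h(\X),\y_{\bt})=\mathbf{0}$ and $g(\y_{\bt})=\tau(\bt)$;
\item $\mathbf{J}:=\EE_{\bt}\nabla_{\y}F(h(\X),\y_{\bt})$ is invertible.
\end{enumerate}
If $F(\bv,\y)=\bv-\y$, then $\tilde\tau=g(\overline{h(\X)})$ is called a \textit{moment-type estimator}.
\end{definition}

The special case is the form used by \cite{ot2023}, and for it condition (i) only asks for finite second moments. Triangular systems $F$ describe estimators computed in finitely many stages, where each stage averages a function of the observation and of the earlier results. This includes one-step estimators, two-step Stein estimators and the generalized method of moments.

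\begin{proposition}\label{prop:asymp}
Let $\bt\in U$ and $\G:=-\nabla g(\y_{\bt})\mathbf{J}^{-1}$. With probability tending to 1 there are roots $\tilde\y$ converging to $\y_{\bt}$, and $\sqrt N(\tilde\tau-\tau(\bt))\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\sigma^2(\bt))$, where
\begin{equation}\label{eq:loss}
\sigma^2(\bt)=\sigma_0^2(\bt)+\EE_{\bt}(r_{\bt}^2),\qquad
r_{\bt}:=\G F(h(\X),\y_{\bt})-\nabla\varphi(\bmu)(T(\X)-\bmu).
\end{equation}
\end{proposition}

\begin{proof}
The roots exist by the uniform law of large numbers for $F$ and $\nabla_{\y}F$ and the inverse function theorem. By \citet[Theorem 5.21]{vdv1998} and the delta method, the influence function is $\G F$. For $\bt'$ near $\bt$, the ratio $\text{d}P_{\bt'}/\text{d}P_{\bt}$ and its gradient have a square integrable envelope. By (i), the map $(\bt',\y)\mapsto\EE_{\bt'}F(h(\X),\y)$ is therefore continuously differentiable near $(\bt,\y_{\bt})$, and the implicit function theorem gives $\CC(F,T)+\mathbf{J}\nabla\y_{\bt}=\mathbf{0}$. Hence
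\[
\CC(\G F,T)=\nabla g\,\nabla\y_{\bt}=\nabla\tau=\nabla\varphi\,\I .
\]
Thus $r_{\bt}$ is uncorrelated with $T$, and \eqref{eq:loss} follows.
\end{proof}

The estimator is \textit{efficient at} $\bt$ if $\sigma^2(\bt)=\sigma_0^2(\bt)$, that is, if $r_{\bt}=0$ almost surely.

\subsection{Closed Forms}

Since conventions on closed forms differ, the admissible functions are treated axiomatically.

\begin{definition}\label{def:class}
A \textit{formula class} $\fC$ is a collection of real analytic functions on open subsets of Euclidean spaces, with membership being a local property, that contains the real polynomials and is closed under partial differentiation, composition, and local inversion of maps with invertible Jacobian. A map belongs to $\fC$ if its coordinates do. An estimator is \textit{of class} $\fC$ if $F,g\in\fC$. No such condition is placed on $h$.
\end{definition}

A formula class is also closed under arithmetic and under taking implicit functions. Two classes will be used. The class $\fE$ is the smallest one that contains $\exp$. The class $\fD$ consists of the \textit{differentially algebraic} functions, those that locally generate, together with all their partial derivatives, a field of finite transcendence degree over $\RR$. It is a formula class (Lemma \ref{lem:D}), so $\fE\subset\fD$.

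In this study, \textit{closed-form} means belonging to $\fD$. This covers the algebraic, exponential, logarithmic and trigonometric functions, the Lambert function, the normal distribution and quantile functions, and the Bessel and hypergeometric functions with fixed indices. Impossibility in this sense implies impossibility under every narrower convention.

The following lemma eliminates auxiliary variables from a system of equations. It needs no rank assumption, and it is proved in the Appendix. A dot denotes differentiation along a path.

\begin{lemma}\label{lem:elim}
Consider countably many triples $(V,a,b)$, where $V$ is the zero set of a map in $\fC$, and $a,b\in\fC$ are maps from the same domain to $\RR^d$ and $\RR^e$. Suppose that along every smooth path in each $V$, $\dot b$ vanishes whenever $\dot a$ does. Let $f$ be an analytic map from an open subset of $\RR^d$ to $\RR^e$. If
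\[
(\x,f(\x))\in\bigcup\,(a,b)(V)
\]
for a non-null set of $\x$, then $f\in\fC$ on some non-empty open set.
\end{lemma}

\subsection{Polygamma Functions}

Let $\psi=(\log\Gamma)'$ and let $\psi_r$ be its $r$-th derivative. The theorem of \cite{holder1887} implies that $\psi\notin\fD$. The version needed here is also proved in the Appendix.

\begin{lemma}\label{lem:psi}
Let $b_1,\dots,b_q\in\RR$ be distinct modulo $\mathbb Z$, and $u_j(z):=\psi(z+b_j)$. If $\Phi\in\fD$ and $\Phi(z,u_1(z),\dots,u_q(z))=0$ on an open interval, then each $\partial\Phi/\partial u_j$ vanishes along the same curve.
\end{lemma}

\section{Efficiency in Closed Form}

\subsection{Characterization}

\begin{theorem}\label{th:main}
For every formula class $\fC$, the following are equivalent:
\begin{enumerate}[(i)]
\item Some generalized moment-type estimator of $\tau$ of class $\fC$ is efficient on a non-null set of parameters.
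\item The likelihood map $\varphi$ belongs to $\fC$ on some non-empty open set.
\end{enumerate}
For $\fC=\fD$, these hold if and only if $\varphi$ is in closed form on all of $e_T(\bT)$.
\end{theorem}

The difficulty is that $\y_{\bt}$ and $\mathbf{J}$ are defined by integrals of arbitrary functions, so they need not belong to $\fC$. The proof replaces $P_{\bt}$ by a signed measure on finitely many points, a device related to the multinomial approximation of \cite{chamberlain1987}, and treats the weights as unknowns. Efficiency then forces the value of the estimator to depend on these unknowns only through the mean of $T$.

\begin{proof}
If (ii) holds, the MLE itself satisfies (i). The last assertion holds because polynomial relations among the derivatives of $\varphi$ extend analytically to the connected set $e_T(\bT)$. It remains to derive (ii) from (i).

\textit{Step 1: Finitely many points.} The support of the law of $(T(\X),h(\X))$ does not depend on $\bt$. Fix a countable dense subset $Q$ of it. Let $\bt$ be a point of efficiency. The set $O:=\{(\mathbf{t},\bv):(\bv,\y_{\bt})\in\Omega\}$ is open and has probability 1. Thus, a continuous function on $O$ vanishes almost surely if and only if it vanishes on $Q\cap O$. Consider
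\[
\Lambda(\mathbf{t},\bv):=\big(1,\ \mathbf{t},\ F(\bv,\y_{\bt}),\ \nabla_{\y}F(\bv,\y_{\bt})\big).
\]
Every linear functional that vanishes on $\Lambda(Q\cap O)$ also vanishes at $\EE_{\bt}\Lambda$. Therefore,
\[
\EE_{\bt}\Lambda=\sum_{j=1}^q w_j\Lambda(\mathbf{t}_j,\bv_j)
\]
for finitely many points $(\mathbf{t}_j,\bv_j)\in Q\cap O$ and real weights $w_j$. The almost sure identity $r_{\bt}=0$ also holds at each of these points.

\textit{Step 2: A system in $\fC$.} For any finite list of points $(\mathbf{t}_j,\bv_j)$ in $Q$, put $F_j(\y):=F(\bv_j,\y)$. Let $V$ be the set of all $(\y,\mathbf{w},\G,\mathbf{c},\bmu)$, now regarded as free variables, that satisfy
\begin{gather}
\sum_jw_j=1,\qquad \sum_jw_j\mathbf{t}_j=\bmu,\qquad \sum_jw_jF_j(\y)=\mathbf{0},\label{eq:s1}\\
\G\sum_jw_j\nabla F_j(\y)=-\nabla g(\y),\label{eq:s2}\\
\G F_j(\y)=\mathbf{c}\,(\mathbf{t}_j-\bmu),\qquad j\in[q].\label{eq:s3}
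\end{gather}
The points $(\mathbf{t}_j,\bv_j)$ are constants, so $V$ is the zero set of a map in $\fC$. There are countably many such systems. By Step 1, every point of efficiency $\bt$ provides a solution of one of them, with $\bmu=e_T(\bt)$, $\mathbf{c}=\nabla\varphi(\bmu)$ and $g(\y)=\tau(\bt)=\varphi(\bmu)$.

\textit{Step 3: Elimination.} Along any smooth path in $V$, the last equation of \eqref{eq:s1} gives
\begin{equation}\label{eq:path}
\sum_j\dot w_jF_j(\y)+\sum_jw_j\nabla F_j(\y)\,\dot\y=\mathbf{0}.
\end{equation}
Multiply by $\G$ and use \eqref{eq:s2} and \eqref{eq:s3}. Since $\sum_j\dot w_j=0$ and $\sum_j\dot w_j\mathbf{t}_j=\dot{\bmu}$,
\[
\nabla g(\y)\,\dot\y=\sum_j\dot w_j\,\mathbf{c}\,(\mathbf{t}_j-\bmu)=\mathbf{c}\,\dot{\bmu} .
\]
Hence the derivative of $g(\y)$ vanishes whenever $\dot{\bmu}$ does. The diffeomorphism $e_T$ maps the points of efficiency to a non-null set. Lemma \ref{lem:elim}, with $a=\bmu$, $b=g(\y)$ and $f=\varphi$, yields (ii).
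\end{proof}

The same argument reaches beyond exponential families. It applies to smooth estimating equations designed to avoid a normalizing constant, such as those of score matching.

\begin{theorem}\label{th:general}
Let $\text{d}P_{\bt}=\exp\{\ell(T(\x),\bt)-A(\bt)\}\,\text{d}\lambda$, where $\bT\subset\RR^d$ is open, $T$ takes values in an open set $O_T$, $\ell\in\fC$ on $O_T\times\bT$, and $A$ is analytic. Assume that the score $\mathbf{s}_{\bt}$ has mean zero and an invertible variance-covariance matrix $\I$. Consider an estimator of the vector $\bt$, of class $\fC$, as in Definition \ref{def:est}. If its influence function $\G F$ equals $\I^{-1}\mathbf{s}_{\bt}$ almost surely for a non-null set of $\bt$, then $\nabla A\in\fC$ on some non-empty open set.
\end{theorem}

\begin{proof}
Repeat Step 1 with $\nabla_{\bt}\ell(\mathbf{t},\bt)^\top$ as the second entry of $\Lambda$. Put $\boldsymbol{\xi}_j:=\nabla_{\bt}\ell(\mathbf{t}_j,g(\y))^\top$. In Step 2, replace the middle equation of \eqref{eq:s1} by $\sum_jw_j\boldsymbol{\xi}_j=\bmu$, and \eqref{eq:s3} by $\I\G F_j(\y)=\boldsymbol{\xi}_j-\bmu$, with the matrix $\I$ as an unknown. Each point of efficiency provides a solution with $g(\y)=\bt$ and $\bmu=\nabla A(\bt)^\top$. At a point of a path where $\nabla g\,\dot\y=\mathbf{0}$, all $\dot{\boldsymbol{\xi}}_j$ vanish, so \eqref{eq:path} and \eqref{eq:s2} give
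\[
\dot{\bmu}=\sum_j\dot w_j(\boldsymbol{\xi}_j-\bmu)=\I\G\sum_j\dot w_jF_j(\y)=\I\,\nabla g\,\dot\y=\mathbf{0}.
\]
Apply Lemma \ref{lem:elim} with $a=g(\y)$, $b=\bmu$ and $f=\nabla A^\top$.
\end{proof}

For instance, the Student distribution with $\theta$ degrees of freedom has $2A'(\theta)=\psi(\theta/2)-\psi((\theta+1)/2)+1/\theta$. By Lemma \ref{lem:psi} with shifts $0$ and $1/2$, this function is not in $\fD$ on any interval, so the impossibility extends to that model.

\subsection{Efficiency Gap}

Theorem \ref{th:main} leaves open that one short formula could approach efficiency through ever better moments and constants. This is excluded next. An \textit{elementary formula of length at most $L$} is an expression with at most $L$ occurrences of variables, arbitrary real constants, and the operations $+,-,\times,\div,\exp,\log$. It defines an analytic function on the open set where all its operations make sense.

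\begin{theorem}\label{th:gap}
Suppose that $\varphi$ does not belong to $\fE$ on any non-empty open set. For every compact $K\subset\bT$, $L\in\mathbb N$ and $\eta>0$, there is a $\delta>0$ with the following property. Every moment-type estimator $g(\overline{h(\X)})$ of $\tau$ on a neighborhood of $K$, with $h$ arbitrary and $g$ an elementary formula of length at most $L$, satisfies
\[
\sigma^2(\bt)\geq\sigma_0^2(\bt)+\delta
\]
for all $\bt\in K$ outside a set of measure at most $\eta$.
\end{theorem}

Below, \textit{definable} means first-order definable with real parameters in the real field with exponentiation. Three published facts are used.
\begin{enumerate}[(a)]
\item Every definable set is a coordinate projection of the zero set of a polynomial in the variables and their exponentials, and the structure is o-minimal \citep{wilkie1996}.
\item Definable choice and $C^1$ cell decomposition hold, with a uniformly bounded number of cells in a definable family. Taking closures preserves dimension \citep[Chapters 3, 4, 6 and 7]{vdd1998}.
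\item A Hausdorff limit of compact sets of dimension at most $d$ from a bounded definable family is definable and has dimension at most $d$ \citep{vdd2005}; see also \cite{lion2004}.
\end{enumerate}
Step 2 of the proof is a bound on near-critical values in the spirit of \cite{yomdin1983}.

\begin{proof}
By covering $K$ with finitely many small compact pieces, we may assume that $\EE_{\bt}[(\text{d}P_{\bt'}/\text{d}P_{\bt})^2]\le4$ for all $\bt,\bt'\in K$. If the claim fails, \eqref{eq:loss} provides a sequence of estimators and sets $E_\nu\subset K$ of outer measure greater than $\eta$, on which $\EE_{\bt}(r_{\bt}^2)\le\varepsilon_\nu^2$, with $\varepsilon_\nu\to0$. Each $h$ may be taken to have exactly $L$ coordinates. The index $\nu$ is omitted where possible.

\textit{Step 1: Normalizing the moments.} The map $z:=(e_h,e_T)$ is continuous on $K$. Fix $\bt_0\in K$, and let $p\le L+d$ be the dimension of the span of the vectors $z(\bt)-z(\bt_0)$, $\bt\in K$. Along a subsequence, $p$ is constant. Choose $\bt_1,\dots,\bt_p\in K$ to maximize the volume spanned by the $z(\bt_j)-z(\bt_0)$, and define the affine map
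\[
(Y(\bu),M(\bu)):=z(\bt_0)+\sum_{j=1}^pu_j\big(z(\bt_j)-z(\bt_0)\big).
\]
By Cramer's rule, each $z(\bt)$, $\bt\in K$, is the image of some $\bu\in[-1,1]^p$. If $\bt\in E_\nu$ and $\mathbf{c}=\nabla\varphi(e_T(\bt))$, then at this $\bu$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:near}
\big|\partial_j(g\circ Y)(\bu)-\mathbf{c}\,\partial_jM\big|\le4\varepsilon_\nu,\qquad j\in[p],
\end{equation}
because the expression inside the absolute value is $\EE_{\bt_j}(r_{\bt})-\EE_{\bt_0}(r_{\bt})$.

Let $R_\nu$ be the set of $\bu\in[-1,1]^p$ at which $g\circ Y$ is defined and \eqref{eq:near} holds for some $\mathbf{c}\in\RR^d$. Fix a compact box in $\RR^{d+1}$ containing the graph of $\varphi$ over $e_T(K)$, and let $S_\nu$ be its intersection with
\[
\{(M(\bu),g(Y(\bu))):\bu\in R_\nu\}.
\]
Then $S_\nu$ contains the graph of $\varphi$ over $e_T(E_\nu)$. Up to the values of the constants, there are finitely many formulas of length at most $L$, and $h$ enters only through the coefficients of $Y$ and $M$. Hence all $S_\nu$ belong to a single definable family.

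\textit{Step 2: The sets $S_\nu$ are thin.} By (b), there is a constant $C$, independent of $\nu$ and $\bmu$, such that the fiber $\{s:(\bmu,s)\in S_\nu\}$ splits into at most $C$ points and open intervals of the following kind. On each interval there is a $C^1$ path $\bu(s)\in R_\nu$ with monotone coordinates, such that $M(\bu(s))=\bmu$ and $g(Y(\bu(s)))=s$. Differentiating both identities and using \eqref{eq:near},
\[
1=\sum_j\big(\partial_j(g\circ Y)-\mathbf{c}\,\partial_jM\big)\dot u_j\le4\varepsilon_\nu\sum_j|\dot u_j| .
\]
Each coordinate has total variation at most 2, so the fiber has length at most $8pC\varepsilon_\nu$. Let $S'_\nu$ be the closure of the set of all $(\bmu,s)$ with $s$ a boundary point of the fiber over $\bmu$. Each fiber has finitely many boundary points. Thus the $S'_\nu$ are compact sets of dimension at most $d$ from a bounded definable family, and every point of $S_\nu$ is within $8pC\varepsilon_\nu$ of $S'_\nu$.

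\textit{Step 3: The limit.} Along a subsequence, $S'_\nu$ has a Hausdorff limit $S$, which by (c) is definable and of dimension at most $d$. The points $\bt$ that lie in the closure of $E_\nu$ for infinitely many $\nu$ of this subsequence form a set of measure at least $\eta$. For each of them, $(e_T(\bt),\tau(\bt))\in S$. By (b), away from a null subset of $\RR^d$, the set $S$ is a finite union of graphs of definable $C^1$ functions on open cells. Hence $\varphi$ agrees with one such function on a non-null set.

By (a), the graph of that function is $(a,b)(V)$, where $V$ is the zero set of a function in $\fE$ and $a,b$ are coordinate projections. On $V$, $b$ is a $C^1$ function of $a$, so $\dot b$ vanishes whenever $\dot a$ does. Lemma \ref{lem:elim} gives $\varphi\in\fE$ on a non-empty open set, a contradiction.
\end{proof}

\section{Dirichlet Distribution}

\subsection{Distribution Overview}

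For $k\ge2$, $\ba\in(0,\infty)^k$ and $\alpha_0:=\sum_i\alpha_i$, the distribution $\mathcal D_k(\ba)$ has density proportional to $\prod_ix_i^{\alpha_i-1}$ on the open simplex. The case $k=2$ is the Beta distribution. The natural parameter is $\ba$, and
\[
T(\X)=\log\X,\qquad \mu_i=\EE(\log X_i)=\psi(\alpha_i)-\psi(\alpha_0),\quad i\in[k].
\]
The score is a continuous mixture of elementary moment conditions.

\begin{lemma}\label{lem:frullani}
Let $\rho_i(\x,s;\ba):=(1+s)^{-\alpha_i}-(1+sx_i)^{-\alpha_0}$ for $s>0$. Then
\begin{equation}\label{eq:rho}
\EE\,\rho_i(\X,s)=0,\qquad \int_0^\infty\rho_i(\x,s)\,\frac{\text{d}s}{s}=T_i(\x)-\mu_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $X_i\sim\mathcal B(\alpha_i,\alpha_0-\alpha_i)$, Euler's integral gives $\EE(1+sX_i)^{-\alpha_0}={}_2F_1(\alpha_0,\alpha_i;\alpha_0;-s)=(1+s)^{-\alpha_i}$. By Frullani's formula,
\[
\int_0^\infty\big[(1+sX_i)^{-\alpha_0}-(1+sx_i)^{-\alpha_0}\big]\frac{\text{d}s}{s}=\log x_i-\log X_i .
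\]
The integrand has constant sign in $s$, so Fubini's theorem allows taking expectations.
\end{proof}

\subsection{Estimators and Properties}

\begin{theorem}\label{th:dir}
Let $\tau(\ba)$ be a non-constant closed-form parameter of $\mathcal D_k(\ba)$, such as $\alpha_i$, $\alpha_0$ or $\alpha_i/\alpha_0$. Every closed-form generalized moment-type estimator of $\tau$ on $U$ satisfies $\sigma^2(\ba)>\sigma_0^2(\ba)$ for almost every $\ba\in U$. The uniform gap of Theorem \ref{th:gap} also holds.
\end{theorem}

\begin{proof}
By Theorems \ref{th:main} and \ref{th:gap}, it suffices to show that $\varphi$ is not in $\fD$ on any non-empty open set. Suppose that $\varphi\in\fD$ on $e_T(B)$ for a ball $B$. Fix $i\in[k]$ and a point of $B$ at which $b:=\alpha_0-\alpha_i$ is irrational. Let $z=\alpha_i$ vary with the other coordinates fixed, and define
\[
\Phi(z,u_1,u_2):=\varphi(\bmu)-\tau(\ba),\qquad \mu_i=u_1-u_2,\quad \mu_j=\psi(\alpha_j)-u_2\ \ (j\ne i).
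\]
The numbers $\psi(\alpha_j)$, $j\neq i$, are constants, so $\Phi\in\fD$. Moreover, $\Phi(z,\psi(z),\psi(z+b))=0$. By Lemma \ref{lem:psi}, $\partial\Phi/\partial u_1=\partial_i\varphi(e_T(\ba))$ vanishes. The points considered are dense in $B$ and $i$ is arbitrary, so $\nabla\varphi=\mathbf{0}$ on $e_T(B)$. Then $\tau$ is constant on $B$, and by analyticity everywhere, a contradiction.
\end{proof}

\begin{corollary}\label{cor:psi}
Let $\fC$ be any formula class. If an estimator of $\ba$ of class $\fC$ is efficient in all coordinates on a non-null set, then $\psi\in\fC$ on some interval.
\end{corollary}

\begin{proof}
By \eqref{eq:loss} and Theorem \ref{th:general}, $e_T\in\fC$ on an open set, and so is $\mu_1-\mu_2=\psi(\alpha_1)-\psi(\alpha_2)$. Fix all coordinates except $\alpha_1$.
\end{proof}

\begin{remark}
The bound on the length in Theorem \ref{th:gap} is necessary. The polynomial moments of $\X$ are rational in $\ba$, so the optimally weighted one-step method of moments \citep{hansen1982}, based on the monomials up to a given degree, is a rational moment-type estimator. Its efficiency tends to 1 with the degree, because polynomials are dense in $L^2(P_{\ba})$. The information bound is thus the infimum of the closed-form asymptotic variances, but each estimator misses it almost everywhere.
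\end{remark}

We now show that averages over pairs remove the obstruction. The observations themselves serve as nodes for the integral in \eqref{eq:rho}. Every $\rho_i(\cdot,s)$ has mean zero, so the randomness of the nodes has no first-order effect. A related cancellation underlies the control functionals of \cite{oates2017}. Define the nodes and weights
\[
s_i(\x;\ba):=\left[\frac{(\alpha_0-\alpha_i)x_i}{\alpha_i(1-x_i)}\right]^{c_i},\qquad
w_i(\x;\ba):=x_i^{-\alpha_i}(1-x_i)^{\alpha_i-\alpha_0},
\]
where $c_i:=4\alpha_0(1+1/\alpha_i)$. With $s_{in}:=s_i(\X_n;\ba)$ and $w_{in}:=w_i(\X_n;\ba)$, let
\begin{equation}\label{eq:D}
D_i(\ba):=\frac{\sum_{n\ne n'}w_{in'}\,\rho_i(\X_n,s_{in'};\ba)}{(N-1)\sum_{n}w_{in}\,s_{in}(1+s_{in})^{-2}},\qquad i\in[k].
\end{equation}
The starting point is the SAME of \cite{ot2023}, which is $\sqrt N$-consistent:
\[
\breve\alpha_i=\frac{(k-1)\overline{X_i}}{\sum_j\big(\overline{X_j\log X_j}-\overline{X_j}\;\overline{\log X_j}\big)} .
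\]

\begin{theorem}\label{th:dir-pair}
Let $\hat\I$ be the sample variance-covariance matrix of $\log\X$. The \textit{pair-adjusted estimator}
\[
\ba^\star:=\breve{\ba}+\hat\I^{-1}\mathbf{D}(\breve{\ba})
\]
uses only arithmetic, $\exp$ and $\log$, and $\sqrt N(\ba^\star-\ba)\overset{\mathcal L}{\longrightarrow}\mathcal N_k(\mathbf{0},\I^{-1})$ for every $\ba\in(0,\infty)^k$.
\end{theorem}

\begin{proof}
Fix the true $\ba$ and $i\in[k]$, and let $\X'$ be an independent copy of $\X$. Since $\text{d}s_i/s_i=c_i\,\text{d}x_i/[x_i(1-x_i)]$, there is a constant $\kappa>0$ such that
\begin{equation}\label{eq:nodes}
\EE\big[w_i(\X')f(s_i(\X'))\big]=\kappa\int_0^\infty f(s)\,\frac{\text{d}s}{s}
\end{equation}
whenever the integral converges absolutely. Define the kernel
\[
H(\x,\x';\ba'):=w_i(\x';\ba')\,\rho_i\big(\x,s_i(\x';\ba');\ba'\big).
\]
At $\ba'=\ba$, \eqref{eq:rho} and \eqref{eq:nodes} give
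\begin{equation}\label{eq:proj}
\EE(H\mid\X)=\kappa\,(T_i(\X)-\mu_i),\qquad \EE(H\mid\X')=0 .
\end{equation}

\textit{Step 1: An envelope.} Let $\gamma:=\alpha_i/(4+4\alpha_i)$ and $m(s):=\min(s,1/s)^\gamma$. Consider $f_a(t):=(1+t)^{-a}$, with $a$ in a compact subset of $(\gamma,\infty)$. For all $t>0$, we have $1-f_a\le Ct^\gamma$, $f_a\le Ct^{-\gamma}$, and $|tf_a'|+|\partial_af_a|\le Cm(t)$. Hence, uniformly for $\ba'$ near $\ba$,
\begin{equation}\label{eq:env}
|\rho_i|+|s\,\partial_s\rho_i|+\|\nabla_{\ba'}\rho_i\|\le C\,(x_i^\gamma+x_i^{-\gamma})\,m(s).
\end{equation}
Since $c_i\gamma=\alpha_0$ exceeds both $\alpha_i$ and $\alpha_0-\alpha_i$, there is an $\epsilon>0$ such that $w_i\,m(s_i)\le C[x'_i(1-x'_i)]^\epsilon$ for $\ba'$ near $\ba$. The parameter gradients of $\log w_i$ and $\log s_i$ are bounded by $C(1+|\log[x'_i(1-x'_i)]|)$. Therefore,
\[
|H|+\|\nabla_{\ba'}H\|\le C\,(x_i^\gamma+x_i^{-\gamma}),
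\]
which is square integrable because $2\gamma<\alpha_i$. Also, $w_is_i(1+s_i)^{-2}\le w_i\,m(s_i)\le C$.

\textit{Step 2: Expansion.} Let $U_N(\ba')$ be the average of $H(\X_n,\X_{n'};\ba')$ over $n\ne n'$. By \eqref{eq:proj} and the Hoeffding projection \citep[Theorem 12.3]{vdv1998},
\[
U_N(\ba)=\kappa\,(\overline{T_i}-\mu_i)+o_P(N^{-1/2}).
\]
The envelope permits differentiating the identity $\EE_{\ba'}H(\X,\X';\ba')=0$, which gives
\[
\EE(\nabla H)=-\EE\big[H\cdot(T(\X)+T(\X')-2\bmu)^\top\big]=-\kappa\,\I_{i\cdot},
\]
where $\I_{i\cdot}$ is the $i$-th row of $\I$. Thus $\nabla U_N(\ba)\to-\kappa\I_{i\cdot}$ in probability. By dominated convergence, $\EE\sup_{\|\ba'-\ba\|\le t}\|\nabla U_N(\ba')-\nabla U_N(\ba)\|\to0$ as $t\to0$, uniformly in $N$. The mean value theorem now yields
\[
U_N(\breve{\ba})=\kappa\big[\overline{T_i}-\mu_i-\I_{i\cdot}(\breve{\ba}-\ba)\big]+o_P(N^{-1/2}).
\]
In the same way, the sample mean of $w_is_i(1+s_i)^{-2}$, evaluated at $\breve{\ba}$, converges in probability to $\kappa\int_0^\infty(1+s)^{-2}\text{d}s=\kappa$. Dividing,
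\begin{equation}\label{eq:expand}
\mathbf{D}(\breve{\ba})=\overline{T}-\bmu-\I\,(\breve{\ba}-\ba)+o_P(N^{-1/2}).
\end{equation}
As in Le Cam's one-step method, $\hat\I\to\I$ implies $\ba^\star-\ba=\I^{-1}(\overline T-\bmu)+o_P(N^{-1/2})$, and the result follows.
\end{proof}

\section{Multivariate Gamma Distribution}

\subsection{Distribution Overview}

For $k\ge1$, the vector $\X\sim\mathcal{MG}_k(\ba,\beta)$ consists of the partial sums of independent variables $Z_i\sim\mathcal G(\alpha_i,\beta)$, $i\in[k]$, with common scale $\beta$. The case $k=1$ is the Gamma distribution. The natural parameter is $\bt=(\ba,-1/\beta)$, and
\[
T(\X)=(\log\mathbf{Z},X_k),\qquad \mu_i=\psi(\alpha_i)+\log\beta,\quad i\in[k],\qquad \mu_{k+1}=\alpha_0\beta .
\]
Since $\EE(e^{-sZ_i/\beta})=(1+s)^{-\alpha_i}$, the proof of Lemma \ref{lem:frullani} shows that \eqref{eq:rho} holds with
\[
\rho_i(\x,s;\bt):=(1+s)^{-\alpha_i}-e^{-sz_i/\beta},\qquad i\in[k].
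\]

\subsection{Estimators and Properties}

\begin{theorem}\label{th:mg}
A closed-form parameter $\tau(\ba,\beta)$ of $\mathcal{MG}_k(\ba,\beta)$ has a closed-form generalized moment-type estimator that is efficient on a non-null set if and only if $\tau$ is a function of $\alpha_0\beta$. For every other closed-form $\tau$, including each $\alpha_i$ and $\beta$, the uniform gap of Theorem \ref{th:gap} holds.
\end{theorem}

\begin{proof}
If $\tau=f(\alpha_0\beta)$, then $f(t)=\tau(1/k,\dots,1/k,t)$ is in $\fD$, and $f(\overline{X_k})$ is the MLE. Conversely, suppose that $\varphi\in\fD$ on a non-empty open set. Let $z=\alpha_i$ vary with the other parameters fixed, and put $b:=\alpha_0-\alpha_i$. Define $\Phi(z,u):=\varphi(\bmu)-\tau(\ba,\beta)$, where $\mu_i=u+\log\beta$, $\mu_{k+1}=(z+b)\beta$, and the remaining $\mu_j$ keep their constant values. Then $\Phi\in\fD$ and $\Phi(z,\psi(z))=0$.

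By Lemma \ref{lem:psi}, $\partial_i\varphi=0$ on the open set for every $i\in[k]$, and by analyticity everywhere. Hence $\nabla\tau$ is a multiple of $\nabla(\alpha_0\beta)$ at each point, so $\tau$ is constant on the level sets of $\alpha_0\beta$, which are connected. Theorems \ref{th:main} and \ref{th:gap} complete the proof.
\end{proof}

For the pair-adjusted estimator, write $u:=z_i/\beta$ and $c_i:=4(1+\alpha_i)^2/\alpha_i$, and set
\[
s_i(\x;\bt):=\left(\frac{u}{\alpha_i}\,e^{u-\alpha_i}\right)^{c_i},\qquad w_i(\x;\bt):=(1+u)\,u^{-\alpha_i}e^{u}.
\]
Define $D_i(\bt)$ by \eqref{eq:D} for $i\in[k]$, and $D_{k+1}(\bt):=\overline{X_k}-\alpha_0\beta$. Let $\breve{\bt}=(\breve{\ba},-1/\breve\beta)$ be the $\sqrt N$-consistent SAME of \cite{ot2023}, given by
\[
\breve\beta=\frac1k\sum_{j=1}^k\big(\overline{Z_j\log Z_j}-\overline{Z_j}\;\overline{\log Z_j}\big),\qquad \breve\alpha_i=\overline{Z_i}/\breve\beta .
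\]

\begin{theorem}\label{th:mg-pair}
Let $\hat\I$ be the sample variance-covariance matrix of $T(\X)$. The elementary estimator $\bt^\star:=\breve{\bt}+\hat\I^{-1}\mathbf{D}(\breve{\bt})$ satisfies $\sqrt N(\bt^\star-\bt)\overset{\mathcal L}{\longrightarrow}\mathcal N_{k+1}(\mathbf{0},\I^{-1})$ for every $(\ba,\beta)$.
\end{theorem}

\begin{proof}
We verify the ingredients of the proof of Theorem \ref{th:dir-pair}, with the same $\gamma$ and $m$. Identity \eqref{eq:nodes} holds because $\text{d}s_i/s_i=c_i(1+u)\,\text{d}u/u$. The function $e^{-t}$ obeys the bounds stated for $f_a$, so \eqref{eq:env} holds with $z_i$ in place of $x_i$, and $Z_i^\gamma+Z_i^{-\gamma}$ is square integrable. Since $c_i\gamma=1+\alpha_i$ exceeds both $1$ and $\alpha_i$, we have $w_i\,m(s_i)\le C\min(u^\epsilon,e^{-\epsilon u})$ near the true parameter. The parameter gradients of $\log w_i$ and $\log s_i$ are bounded by $C(1+u+|\log u|)$. The envelope follows, and Step 2 gives the analog of \eqref{eq:expand} for the first $k$ coordinates. For the last coordinate, it is the Taylor expansion of $\mu_{k+1}(\breve{\bt})$. Hence $\bt^\star-\bt=\I^{-1}(\overline T-\bmu)+o_P(N^{-1/2})$.
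\end{proof}

\subsection{Matrix-Variate Analogs}

Let $\X$ be a $p\times p$ positive definite random matrix. The Wishart family with shape $a>(p-1)/2$ and scale $\boldsymbol\Sigma$ has density proportional to $\det(\x)^{a-(p+1)/2}\exp\{-\text{tr}(\boldsymbol\Sigma^{-1}\x)\}$. Its sufficient statistics $\log\det\X$ and $\X$ have means $\psi^{[p]}(a)+\log\det\boldsymbol\Sigma$ and $a\boldsymbol\Sigma$, where $\psi^{[p]}(a):=\sum_{j=0}^{p-1}\psi(a-j/2)$. The matrix Beta family with shapes $a_1,a_2>(p-1)/2$ has sufficient statistics $\log\det\X$ and $\log\det(\text{Id}-\X)$, with means $\psi^{[p]}(a_i)-\psi^{[p]}(a_1+a_2)$.

\begin{proposition}\label{prop:matrix}
Theorem \ref{th:dir} holds for the matrix Beta family. Theorem \ref{th:mg} holds for the Wishart family, with $a\boldsymbol\Sigma$ in place of $\alpha_0\beta$.
\end{proposition}

\begin{proof}
By the recurrence of $\psi$, the function $\psi^{[p]}(z)$ equals $\lceil p/2\rceil\psi(z)+\lfloor p/2\rfloor\psi(z+1/2)$ plus a rational function. Repeat the two proofs, applying Lemma \ref{lem:psi} with shifts $0,1/2,b,b+1/2$ in the Beta case, where the fixed shape $b$ is irrational, and with shifts $0,1/2$ in the Wishart case. In both cases, $\partial\Phi/\partial u_1$ is $\lceil p/2\rceil$ times the derivative of $\varphi$ in the corresponding log-determinant coordinate. That derivative therefore vanishes, and the proofs conclude as before.
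\end{proof}

\section{Conclusions}

In an exponential family, additional moments, plug-in stages and implicit equations cannot make a closed-form estimator efficient unless the MLE was in closed form to begin with. For the Dirichlet and Multivariate Gamma families, some efficiency loss is therefore unavoidable for the SAME and for every successor of the same type. Efficiency can be recovered by evaluating $\psi$, by letting the formula grow with the sample size, or by leaving the class of Definition \ref{def:est}, for which averages over pairs already suffice.

Three limitations should be noted. The constant $\delta$ of Theorem \ref{th:gap} is obtained by compactness, and its rate of decay in $L$ remains open. Statistics based on ranks or quantiles are not covered by Definition \ref{def:est}. Finally, the pair-adjusted estimators require $O(N^2)$ operations for fixed $k$. They establish the sharpness of the impossibility, and no claim is made about their finite-sample performance.

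\appendix
\section{Appendix}

Lemmas \ref{lem:D}, \ref{lem:param} and \ref{lem:indep} are standard, and their proofs are included for completeness. Decompositions like that of Lemma \ref{lem:param} are used by \cite{wilkie1996}. Lemma \ref{lem:indep} follows Ostrowski's approach to H\"older's theorem; see \cite{hardouin2008} for the general theory.

\begin{lemma}\label{lem:D}
The class $\fD$ is a formula class.
\end{lemma}

\begin{proof}
Polynomials and derivatives are immediate. Let $f\in\fD$ and let $u$ be analytic. Polynomial relations among the derivatives of $f$ survive substitution, so the functions $(\partial^\gamma f)\circ u$ locally generate a field of finite transcendence degree. The derivatives of $f\circ u$ are polynomials in these functions and the derivatives of $u$, which proves closure under composition. If $u$ is the local inverse of a map $f$, then $\nabla u=[(\nabla f)\circ u]^{-1}$, so all derivatives of $u$ of positive order lie in that same field.
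\end{proof}

\begin{lemma}\label{lem:param}
The zero set of a map in $\fC$ is a countable union of images of maps in $\fC$, where a point counts as the image of a map on $\RR^0$.
\end{lemma}

\begin{proof}
Use induction on the number $n$ of variables, the case $n=0$ being trivial. Replace the map by the sum $f$ of the squares of its coordinates, and cover the domain with countably many balls. On a ball where $f\equiv0$, take the identity. On any other ball, every zero of $f$ has finite order, so it lies in a set $\{\partial^\gamma f=0,\ \partial_j\partial^\gamma f\ne0\}$ for some multi-index $\gamma$ and index $j$. By the implicit function theorem, each of these countably many sets is covered by the images of countably many maps $\pi\in\fC$ of $n-1$ variables. Apply the induction hypothesis to $f\circ\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elim}]
Write each $V$ as a union of images of maps $\pi$, as in Lemma \ref{lem:param}. By Sard's theorem, the critical values of all the maps $a\circ\pi$ form a null set. Near a regular point, complete $a\circ\pi$ with some of the original coordinates $\bu$ to a coordinate system $(\x,\bu)$ ranging over a product of balls. This change of coordinates and its inverse belong to $\fC$. By hypothesis, $b\circ\pi$ has zero derivative in $\bu$, so it equals $\chi(\x)$ for some $\chi\in\fC$. Countably many such neighborhoods cover all regular points. Hence $f$ agrees with one of countably many maps $\chi$ on a non-null set. Both maps are analytic, so they agree on a connected component of their common domain.
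\end{proof}

\begin{lemma}\label{lem:indep}
If $b_1,\dots,b_q$ are distinct modulo $\mathbb Z$, the functions $\psi_r(z+b_j)$, $r\ge0$, $j\in[q]$, are algebraically independent over $\RR(z)$.
\end{lemma}

\begin{proof}
The meromorphic functions $y_{rj}(z):=\psi_r(z+b_j)$ satisfy
\[
y_{rj}(z+1)=y_{rj}(z)+R_{rj}(z),\qquad R_{rj}(z):=(-1)^rr!\,(z+b_j)^{-r-1}.
\]
Suppose that finitely many of them satisfy a non-zero relation $P(z,\mathbf{Y})\in\RR(z)[\mathbf{Y}]$. Choose $P$ with the least leading monomial in the graded lexicographic order, and with leading coefficient 1. Then $P(z+1,\mathbf{Y}+\mathbf{R}(z))$ is a relation with the same leading term, so by minimality it equals $P(z,\mathbf{Y})$.

Let $e\ge1$ be the degree of $P$, and let $P_e$ and $P_{e-1}$ be its two highest homogeneous parts. The coefficients of $P_e$ are periodic rational functions, hence constants. In degree $e-1$,
\[
\sum_{r,j}R_{rj}(z)\,\frac{\partial P_e}{\partial Y_{rj}}=P_{e-1}(z,\mathbf{Y})-P_{e-1}(z+1,\mathbf{Y}).
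\]
Comparing the coefficients of a monomial that occurs in some $\partial P_e/\partial Y_{rj}$ gives $\sum_{r,j}c_{rj}R_{rj}(z)=f(z)-f(z+1)$, with $f$ rational and constants $c_{rj}$ not all zero. Fix $r$ and $j$, and add the coefficients of $(z-z_0)^{-r-1}$ in the Laurent expansions at all $z_0\in-b_j+\mathbb Z$. The right side telescopes to $0$, and the left side gives $(-1)^rr!\,c_{rj}$. Thus every $c_{rj}$ vanishes, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Suppose that $\partial\Phi/\partial u_1$ is non-zero at a point of the curve, and work on a small interval around it. The restrictions to the curve of all derivatives of $\Phi$ generate a field $\mathbb K$ of finite transcendence degree $t$ over $\RR$. Differentiating $\Phi(z,\bu(z))=0$ a total of $r$ times expresses $u_1^{(r)}$ as a polynomial over $\mathbb K$ in the $u_1^{(s)}$ with $1\le s<r$ and the $u_j^{(s)}$ with $j\ge2$, $1\le s\le r$. By induction, the $qr$ functions $u_j^{(s)}$, $j\in[q]$, $s\in[r]$, lie in a field of transcendence degree at most $t+(q-1)r$. For $r>t$, this contradicts Lemma \ref{lem:indep}. The other indices are treated in the same way.
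\end{proof}

\end{document}
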